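# The Sharp Second-order Correction for Bootstrapped UCB without Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapped UCB adds two terms to an empirical mean: a Rademacher bootstrap quantile and a second-order correction $c\log(1/\alpha)/n$. Its guarantees assume symmetric rewards. We ask whether the correction can replace this assumption, and how large it must then be. For rewards in $[0,1]$ there is a sharp threshold $c_\star=1.2550\ldots$, the root of $c\log\frac{c}{c-1}=2$. With slope $c_\star$ and an additive $O(1/n)$ term, the bootstrap bound has its nominal coverage for every distribution and every sample size. No smaller slope works. The same constant governs regret. Regret is logarithmic on every instance when $c\ge c_\star$, and its worst-case growth exponent is exactly $1-c/c_\star$ when $c<c_\star$. We also determine the exponent of each instance, show that it does not depend on the number of bootstrap replicates, and find the leading correction for asymmetric sub-Weibull rewards.

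## 1 Introduction

An upper confidence bound (UCB) algorithm explores too much if its bounds are wide, and can abandon the best arm if they are narrow. Hao, Abbasi-Yadkori, Wen and Cheng (2019) proposed to learn the width by flipping the signs of the residuals. Building on Arlot, Blanchard and Roquain (2010), they showed that the resulting quantile becomes a finite-sample confidence bound after a correction of order $\log(1/\alpha)/n$. The argument needs sign flips to preserve the law of the centered data. Their experiments, however, include Bernoulli and Beta rewards, for which this fails.

There is a reason to hope that the method survives. For bounded rewards, the effect of skewness on a quantile of the mean also has order $\log(1/\alpha)/n$. *Can the second-order correction pay for asymmetry, and what is the exact price?*

We answer both parts. Call $c$ the *slope* of the correction $c\log(1/\alpha)/n$, and define $c_\star>1$ by
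$$c_\star\log\frac{c_\star}{c_\star-1}=2,\qquad c_\star=1.2550\ldots \tag{1.1}$$
This is the smallest slope that makes the bootstrap valid for all rewards in $[0,1]$. It is also the smallest slope that guarantees logarithmic regret at confidence level $1/t$. The correction that Hao et al. derive from Hoeffding's inequality has slope $1$ on this range, so it falls short. The smaller correction that they recommend in practice gives regret $T^{1-o(1)}$.

To our knowledge, earlier exact coverage guarantees for this quantile require symmetry. Zinovev (2026) examines the uncorrected quantile in the symmetric setting. Without symmetry, approximation theorems leave an additive coverage error (Spokoiny and Zhilova, 2015). The bounds of Maillard and Saumard (2026) use a bootstrap expectation, doubled for asymmetric data, together with a concentration term. Valid intervals of asymptotically Gaussian width are known by other methods (Romano and Wolf, 2000; Austern and Mackey, 2022; Ming et al., 2026; Martinez-Taboada and Ramdas, 2026). Our coverage proof compares the bootstrap with the test of Gaffke (2005), whose validity was proved by Vlassis and Thomas (2026).

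In bandits, later resampling UCB methods keep the symmetry assumption (Khorasani and Weyer, 2023; Tamás et al., 2024), while other bootstrap methods add pseudo-rewards (Kveton et al., 2019; Riou and Honda, 2020). The closest precedent for our regret threshold is UCB-V. Audibert et al. (2009) showed that too small a second-order term makes its regret polynomial, with a gap between their necessary and sufficient constants. Ratios of divergences like the one in Theorem 3.1 appear in the analysis of misspecified KL-UCB by Fan and Glynn (2021).

Section 2 gives the confidence bounds and the algorithm, and Section 3 gives the regret results. All proofs are in the supplement.

**Notations.** We write $L=\log(1/\alpha)$, and $\mathbb P_w$ for probability over the bootstrap weights. The standard normal density, distribution function and upper tail are $\phi$, $\Phi$ and $\bar\Phi$. The mean of a law $Q$ is $m(Q)$. Relative entropy is $\mathrm{KL}$, and $\mathrm{kl}$ is its Bernoulli version.

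## 2 Bootstrapped UCB without Symmetry

**Problem setup.** There are $K\ge2$ arms with reward laws $P_k$ on $[0,1]$, variances $\sigma_k^2$, and means $\mu_1>\mu_2\ge\dots\ge\mu_K$. Put $\Delta_k=\mu_1-\mu_k$. If arm $I_t$ is pulled in round $t$, the regret is $R(T)=\mathbb E\sum_{t\le T}\Delta_{I_t}$.

**Multiplier bootstrap.** For a sample $y_1,\dots,y_n$ with average $\bar y_n$ and independent Rademacher weights $w_i$, let
$$q_\alpha=\inf\Big\{x:\ \mathbb P_w\Big(\frac1n\sum_{i=1}^n w_i(y_i-\bar y_n)>x\Big)\le\alpha\Big\}.$$
Note that $q_\alpha\ge0$ for $\alpha<1/2$.

### 2.1 The Sharp Second-order Correction

**Theorem 2.1 (Validity without Symmetry).** *Let $y_1,\dots,y_n$ be i.i.d. in $[0,1]$ with mean $\mu$. For every $n\ge1$ and $\alpha\in(0,1/2)$,*
$$\mathbb P\Big(\mu-\bar y_n>q_\alpha+\frac{c_\star\log(1/\alpha)+32}{n}\Big)\le\alpha .$$

Replacing $y_i$ by $1-y_i$ gives the same bound for $\bar y_n-\mu$. The quantile is taken at the nominal level $\alpha$, so no confidence is lost to a union bound. The next result shows that no additive constant can compensate for a smaller slope.

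**Theorem 2.2 (Sharpness).** *Fix $0<c<c_\star$ and $C\ge0$. Let $e(\alpha)$ be the supremum, over $n$ and over laws on $[0,1]$, of $\mathbb P(\mu-\bar y_n>q_\alpha+(cL+C)/n)$. There are $a,a'>0$ such that, for all small $\alpha$,*
$$a\,L^{-1/2}\,\alpha^{c/c_\star}\le e(\alpha)\le a'\,\alpha^{c/c_\star}.$$

**Remark (Origin of the constant).** Consider rare Bernoulli successes, and a sample containing only a fraction $\xi<1/2$ of their expected number $N$. To first order, sign flips can at most double the observed count. This leaves a deficit $(1-2\xi)N$ for the correction to cover. Such a sample has probability about $e^{-(1-\xi+\xi\log\xi)N}$. The ratio of the deficit to this exponent is largest at $\xi=1-1/c_\star$, where it equals $c_\star$. Theorem 2.1 shows that no other distribution or sample size needs a larger slope.

**Remark.** We have not optimized the constant $32$. The proof shows that our bound is at least as wide as Gaffke's. Its purpose is to certify the bootstrap quantile itself.

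### 2.2 Sub-Weibull Rewards

For unbounded asymmetric rewards, the correction needs an additional logarithm.

**Theorem 2.3.** *Let $y_i$ be i.i.d. with mean $\mu$ and $\mathbb E\exp(|y_1-\mu|^\beta/\sigma^\beta)\le2$, where $\beta>0$. Suppose that $\alpha<1/2$ and $\kappa=(c_\star L+32)/n<1$. Put*
$$b=\sigma\log^{1/\beta}(1/\kappa),\qquad \varepsilon=2\int_b^\infty e^{-(x/\sigma)^\beta}dx,\qquad W_n=\max_iy_i-\min_iy_i .$$
*With probability at least $1-\alpha$,*
$$\mu-\bar y_n\le\frac{q_\alpha+\kappa b+\varepsilon+32W_n/n}{1-\kappa}.$$
*Conversely, as $L\to\infty$ and $n/L\to\infty$, any deterministic additive correction to $q_\alpha$ that is valid for this class is at least $(1-o(1))\kappa b$.*

In this limit $\varepsilon=o(\kappa b)$, $q_\alpha=O_P(\sigma\sqrt\kappa)$ and $W_n=O_P(\sigma\log^{1/\beta}n)$. Hence the two bounds have the same leading correction,
$$c_\star\,\sigma\,\frac Ln\,\log^{1/\beta}\frac nL .$$
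In particular, no fixed slope is valid for all sub-Gaussian rewards with a given norm.

### 2.3 Main Algorithm

Fix levels $\alpha_t\in(0,1/2)$ and numbers $f(t)\ge0$ such that
$$\frac{\log(1/\alpha_t)}{\log t}\to1,\qquad f(t)\to\infty,\qquad \frac{f(t)}{\log t}\to c\in[0,\infty).$$

**Algorithm 1 (Bootstrapped UCB with slope $c$).** Fix $B\in\{1,2,\dots,\infty\}$.

1. Start with one pull of every arm.
2. In each later round $t$, give an arm with $n$ observations the index $U(t)=\bar y_n+\tilde q+f(t)/n$.
3. Pull an arm with the largest index.

For $B=\infty$, take $\tilde q=q_{\alpha_t}$. For finite $B$, take the corresponding empirical quantile of $B$ replicates, drawn independently for each arm and round. Once $\alpha_t<1/B$, this is the largest replicate.

## 3 Regret Analysis

For $c>0$, a law $Q$ on $[0,1]$ and a level $\nu\le1$, define
$$\gamma_c(Q,\nu)=\sup_{\lambda\ge0}\frac{\lambda(\nu-m(Q))-\mathbb E_Q\log\cosh\big(\lambda(y-m(Q))\big)}{1+c\lambda}.$$
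An arm with $n$ observations and empirical law $Q$ waits roughly $e^{n\gamma_c(Q,\nu)}$ rounds for its index to reach $\nu$. We compare this waiting time with the probability that the best arm produces such a sample:
$$\rho_c(\nu)=\inf_{Q:\ \gamma_c(Q,\nu)>0}\frac{\mathrm{KL}(Q\|P_1)}{\gamma_c(Q,\nu)},\qquad \inf\emptyset=\infty .$$

**Theorem 3.1 (Regret Exponent of Every Instance).** *For every $c>0$ and every $B$,*
$$\lim_{T\to\infty}\frac{\log R(T)}{\log T}=\big(1-\rho_c(\mu_2)\big)_+ .$$

**Theorem 3.2 (Sharp Threshold).** *The following statements hold for every $B$.*

*(a) If $c\ge c_\star$, then on every instance*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{k=2}^K\frac{\Delta_k}{\gamma_c(P_k,\mu_1)}\le\sum_{k=2}^K\Big(\frac{2\sigma_k^2}{\Delta_k}+2c\Big).$$

*(b) If $0<c<c_\star$, the supremum of the regret exponent over all instances is $1-c/c_\star$. It is approached by two-armed Bernoulli bandits.*

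*(c) If $c=0$ and $P_1([0,\mu_2))>0$, then $R(T)=T^{1-o(1)}$.*

**Remark.** At slope $1$ the worst-case exponent is $0.203\ldots$. The practical recommendation of Hao et al. has $f(t)$ of order $\sqrt{\log t}$. With Rademacher weights, it falls under part (c) on all nondegenerate Bernoulli and Beta instances. This regret comes from rare events, so it is compatible with good performance in short simulations.

**Remark.** Part (a) holds even with one replicate per arm and round. Conversely, no number of replicates repairs a slope below $c_\star$.

## 4 Conclusion

The second-order correction can replace symmetry, and its exact price for rewards in $[0,1]$ is the slope $c_\star$. This one constant separates valid from invalid confidence bounds, and logarithmic from polynomial regret. We have not determined the best additive constant in Theorem 2.1, or the best slope when symmetry does hold.

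---

# Supplement

Section A proves the theorems. Section B proves the lemmas stated along the way, and Section C lists the results we quote.

## A Proofs of Main Theorems

### A.1 Proof of Theorem 2.1

For $0\le x<1$, put
$$A(x)=\sum_{j\ge1}\frac{x^j}{j+1},\qquad\text{so that}\qquad -\log(1-x)=x\,(1+A(x)).$$
Equation (1.1) says that $A(1/c_\star)=1$. Since $\frac54\log5>2$, we have $c_\star>5/4$. The constant enters through the following pointwise inequality.

**Lemma A.1.** *Let $u,\lambda>0$ and $\theta=\lambda/(1+c_\star u\lambda)$. For all real $r$,*
$$-\frac1\theta\log\big(1-\theta\min(r,u)\big)\le r+\frac1\lambda\log\cosh(\lambda r).$$

The next two lemmas pass between exponential moments and exact quantiles at a bounded additive cost. Their proofs use the classical combination of tilting and the Berry–Esseen theorem (see Talagrand, 1995). Related Gaussian comparisons are due to Zubkov and Serov (2013) and Belomestny et al. (2023).

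**Lemma A.2.** *Let $|r_i|\le M$, and define*
$$S=\sum_iw_ir_i,\qquad \Lambda(\lambda)=\sum_i\log\cosh(\lambda r_i),\qquad \chi(\ell)=\inf_{\lambda>0}\frac{\ell+\Lambda(\lambda)}{\lambda}.$$
*Then $\mathbb P_w(S\ge\chi(z^2/2)-12M)\ge\bar\Phi(z)$ for $z\ge0$. The inequality is strict if $z>0$.*

**Lemma A.3.** *Let $|a_i|\le M$, let $E_i$ be independent standard exponentials, and put $F(\theta)=\sum_i\log(1-\theta a_i)$. Suppose that $z,\theta_0>0$ satisfy $\theta_0\max_ia_i<1$ and $F(\theta_0)\ge z^2/2+10M\theta_0$. Then $\mathbb P(\sum_ia_iE_i\ge0)\le\bar\Phi(z)$.*

We prove a statement that also covers truncation. Let $y_i$ be i.i.d. and integrable, fix $\tau\in\mathbb R$, and put
$$\mu_\tau=\mathbb E\min(y_1,\tau),\quad d=\mu_\tau-\bar y_n,\quad u=\tau-\bar y_n,\quad M=\max(\tau,y_1,\dots,y_n)-\min_iy_i .$$
We claim that
$$\mathbb P\big(nd>nq_\alpha+c_\star u_+L+32M\big)\le\alpha. \tag{A.1}$$
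Theorem 2.1 follows by taking $\tau=1$, since then $u,M\le1$.

**Step One.** If $\mu_\tau=\tau$, then $d\le0$ almost surely and (A.1) is trivial. Otherwise the variables $Z_i=(\tau-y_i)_+/(\tau-\mu_\tau)$ are nonnegative with mean one. Set $r_i=y_i-\bar y_n$ for $i\ge1$, set $r_0=u$, and let
$$a_i=\min(r_i,u)-d,\qquad 0\le i\le n.$$
Then $a_0=\tau-\mu_\tau$ and $a_i=a_0(1-Z_i)$ for $i\ge1$. The statistic in Lemma C.1 is therefore $G(Z)=\mathbb P_E(\sum_{i=0}^na_iE_i\ge0)$. It suffices to show that $G(Z)\le\alpha$ on the event in (A.1).

On that event $0<d\le u$. The points $y_i,\bar y_n,\mu_\tau,\tau$ then lie in an interval of length $M$, so $|r_i|,|a_i|\le M$ for all $i\ge0$.

**Step Two.** Let $\bar\Phi(z)=\alpha$ and $\ell=z^2/2$, so that $\ell\le L$. Lemma A.2, applied to $r_1,\dots,r_n$, gives $nq_\alpha\ge\chi(\ell)-12M$. Hence some $\lambda>0$ satisfies
$$nd>\frac{\ell+\Lambda(\lambda)}{\lambda}+c_\star u\ell+20M.$$
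With $\theta=\lambda/(1+c_\star u\lambda)$, this reads
$$\theta nd>\ell+\frac\theta\lambda\Lambda(\lambda)+20M\theta. \tag{A.2}$$
Now sum Lemma A.1 over $i$. Use $\sum_{i\ge1}r_i=0$, and use $\log\cosh s\le s$ for the term $i=0$. This gives
$$\sum_{i=0}^n\log\big(1-\theta\min(r_i,u)\big)\ge-\frac\theta\lambda\Lambda(\lambda)-2M\theta. \tag{A.3}$$

**Step Three.** Put $x=\theta d\in(0,1/c_\star)$ and $\theta_0=\theta/(1-x)$. Then
$$1-\theta_0a_i=\frac{1-\theta\min(r_i,u)}{1-x}>0 .$$
Since $nd\ge32M$, we have $-(n+1)\log(1-x)\ge\theta nd+32M\theta A(x)$. Together with (A.2) and (A.3), this yields
$$F(\theta_0)\ge\ell+M\theta_0\,(1-x)\big(18+32A(x)\big).$$
The function $(1-x)(18+32A(x))$ is concave, because
$$(1-x)A(x)=\frac x2-\sum_{j\ge2}\frac{x^j}{j(j+1)}.$$
Its values at $0$ and $1/c_\star$ are $18$ and $50(1-1/c_\star)>10$. Thus $F(\theta_0)\ge\ell+10M\theta_0$, and Lemma A.3 gives $G(Z)\le\alpha$. ∎

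### A.2 Proof of Theorem 2.2

For the upper bound, apply Theorem 2.1 at the level $\alpha'$ defined by $c_\star\log(1/\alpha')+32=cL$. For small $\alpha$ we have $\alpha\le\alpha'<1/2$, and so $q_{\alpha'}\le q_\alpha$. Therefore $e(\alpha)\le\alpha'=e^{32/c_\star}\alpha^{c/c_\star}$.

For the lower bound, put $\xi=1-1/c_\star<1/2$. By (1.1), $\log\xi=-2(1-\xi)$. Hence, as $p\to0$,
$$\mathrm{kl}(\xi p,p)=p(1-\xi+\xi\log\xi)+O(p^2)=\frac{p(1-2\xi)}{c_\star}+O(p^2). \tag{A.4}$$
Given an integer $k\ge1$, take Bernoulli rewards with mean $p=k/(\xi n)$, and put $D_k=k(1/\xi-2)$. Stirling's bound on the binomial coefficient gives
$$\mathbb P\Big(\sum_iy_i=k\Big)\ge\frac{e^{-n\,\mathrm{kl}(\xi p,p)}}{\sqrt{8k}}=\frac{e^{-(1+O(p))D_k/c_\star}}{\sqrt{8k}}. \tag{A.5}$$
On this event, the successes contribute at most $k$ to the bootstrap sum. Every other residual equals $-k/n$, so Hoeffding's inequality gives $nq_\alpha\le k+k\sqrt{2L/n}$. Consequently,
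$$n(\mu-\bar y_n-q_\alpha)\ge D_k-k\sqrt{2L/n}. \tag{A.6}$$
Choose the smallest $k$ with $D_k>cL+C$, and let $n\to\infty$. ∎

### A.3 Proof of Theorem 2.3

Apply (A.1) with $\tau=\mu+b$. Markov's inequality gives $\mathbb P(y_1-\mu>x)\le2e^{-(x/\sigma)^\beta}$, so $\mu_\tau\ge\mu-\varepsilon$. We may assume that $D=\mu-\bar y_n$ is positive. Then $u=b+D$ and $M\le u+W_n$. Outside the event in (A.1),
$$D-\varepsilon\le q_\alpha+\kappa(b+D)+32W_n/n,$$
which rearranges to the first claim.

For the converse, fix $\delta\in(0,1)$. In the example of Section A.2, take the largest $k$ with $D_k\le(1-\delta)c_\star L$. Then $p$ has the order of $\kappa$, which tends to zero, and the probability in (A.5) eventually exceeds $\alpha$.

Multiply the rewards by $b'=\sigma\log^{1/\beta}(1/(2p))$, and note that $b'\sim b$. The new law eventually belongs to the class, because
$$\mathbb E\exp(|y_1-\mu|^\beta/\sigma^\beta)\le\tfrac12+\exp\big((pb'/\sigma)^\beta\big)\to\tfrac32 .$$
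By (A.6), a valid correction is at least $(1-o(1))b'D_k/n=(1-\delta-o(1))\kappa b$. Let $\delta\to0$. ∎

### A.4 Proof of Theorem 3.1

**Step One: properties of $\gamma_c$.** We have $0\le\gamma_c\le1/c$, and $\gamma_c(Q,\nu)>0$ exactly when $\nu>m(Q)$. The function is convex and $1/c$-Lipschitz in $\nu$. Since $\log\cosh$ is $1$-Lipschitz, $\gamma_c$ is $3/c$-Lipschitz in $Q$ for the Wasserstein-1 distance. In particular, it is weakly continuous.

Let $m=m(Q)$ and $\theta=\lambda/(1+c_\star\lambda)$. The variational formula for relative entropy and Lemma A.1 with $u=1$ give
$$\begin{aligned}\mathrm{KL}(Q\|P_1)&\ge\mathbb E_Q\log\big(1-\theta(y-m)\big)-\log\big(1-\theta(\mu_1-m)\big)\\&\ge\theta(\mu_1-m)-\frac\theta\lambda\,\mathbb E_Q\log\cosh\big(\lambda(y-m)\big).\end{aligned}$$
Taking the supremum over $\lambda$ shows that $\gamma_{c_\star}(Q,\mu_1)\le\mathrm{KL}(Q\|P_1)$.

Comparing denominators gives $\gamma_c\le\max(1,c_\star/c)\,\gamma_{c_\star}$. Convexity and $\gamma_c(Q,0)=0$ give $\gamma_c(Q,\nu)\le(\nu/\mu_1)\gamma_c(Q,\mu_1)$. Therefore
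$$\rho_c(\nu)\ge\frac{\mu_1}{\nu}\min\Big(1,\frac c{c_\star}\Big),\qquad 0<\nu<\mu_1, \tag{A.7}$$
and $\rho_c(0)=\infty$.

For $\mu_2<\nu<\mu_1$, Pinsker's inequality gives $\mathrm{KL}(Q\|P_1)\ge2(\mu_1-\nu)^2$ whenever $\gamma_c(Q,\nu)>0$. Hence
$$\frac1{\rho_c(\nu)}\le\frac1{\rho_c(\mu_2)}+\frac{\nu-\mu_2}{2c(\mu_1-\nu)^2}. \tag{A.8}$$

**Step Two: behavior of an index.** Generate all reward sequences in advance. Let $\hat P_{k,n}$ be the empirical law of the first $n$ rewards of arm $k$.

**Lemma A.4.** *Fix $\eta\in(0,1)$. There is a constant $C$, depending only on $\eta$ and the algorithm, with the following properties. Consider any sample of size $n$ with empirical law $\hat P$, any $\nu\le1$, and $\Gamma=n\gamma_c(\hat P,\nu)$.*

*(i) If $t\ge Ce^{(1+\eta)\Gamma}$, then $\mathbb P_w(U(t)\ge\nu)\ge C^{-1}e^{-(1+\eta)\Gamma}$.*

*(ii) If $T\ge C$ and $\Gamma\ge(1+\eta)\log T$, then $\mathbb P_w(U(t)\ge\nu)\le Ce^{-\Gamma}$ for all $t\le T$.*

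*(iii) If $t\ge C$ and $\bar y_n\ge\nu+\epsilon$ with $\epsilon>0$, then $\mathbb P_w(U(t)<\nu)\le\min(1/2,e^{-n\epsilon^2/2})$. This probability is zero if also $f(t)\ge n$.*

*Parts (ii) and (iii) remain true when $\lim f(t)/\log t$ is smaller than $c$.*

Call a round *low* if all indices are below $\nu$. We count low rounds by an argument of Agrawal and Goyal (2013). Condition on the reward sequences. Suppose that arm $j$, while it has $n$ observations, has index at least $\nu$ with probability at least $\pi_n$ in every round $t\ge t_n$. Then
$$\mathbb E_w\,\#\{\text{low rounds }t\ge t_n\text{ in which arm }j\text{ has }n\text{ observations}\}\le\frac{1-\pi_n}{\pi_n}. \tag{A.9}$$
To see this, let $o$ be the probability, given the past, that all other indices are below $\nu$. The round is low with probability at most $(1-\pi_n)o$, and arm $j$ is pulled with probability at least $\pi_no$. That arm is pulled at most once while it has $n$ observations. Summing over rounds gives (A.9).

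**Step Three: upper bound.** Fix $\nu\in(\mu_2,\mu_1)$ and $s\in[0,1]$ with $s<\rho_c(\nu)$. Choose $\eta$ so small that $s'=s(1+\eta)<\rho_c(\nu)$. Put
$$\epsilon=\frac{\mu_1-\nu}2,\qquad \mathcal B=\{Q:m(Q)\le\nu+\epsilon\},\qquad \Gamma_n=n\gamma_c(\hat P_{1,n},\nu).$$
Apply (A.9) to arm 1, using Lemma A.4(i) on $\mathcal B$ and Lemma A.4(iii) off $\mathcal B$. The expected number of low rounds up to $T$ is at most
$$C+\sum_n2e^{-n\epsilon^2/2}+\sum_n\mathbb E\big[\min\big(T,2Ce^{(1+\eta)\Gamma_n}\big);\ \hat P_{1,n}\in\mathcal B\big].$$
By Lemma C.4 and Pinsker's inequality,
$$\limsup_n\frac1n\log\mathbb E\big[e^{s'\Gamma_n};\ \hat P_{1,n}\in\mathcal B\big]\le-2\epsilon^2\Big(1-\frac{s'}{\rho_c(\nu)}\Big)<0 .$$
Since $\min(T,X)\le T^{1-s}X^s$, the expected number of low rounds is $O(T^{1-s})$.

After initialization, every other pull of an arm $k\ge2$ happens with index at least $\nu$. Fix $0<g_k<\gamma_c(P_k,\nu)$. For $n\ge(1+\eta)\log T/g_k$, Lemma A.4(ii) bounds the probability that pull $n+1$ is of this kind by
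$$\mathbb P\big(\gamma_c(\hat P_{k,n},\nu)\le g_k\big)+CTe^{-ng_k}.$$
The first term decays exponentially in $n$ by Lemma C.4. The sum of both terms over this range of $n$ is therefore $O(1)$. We obtain
$$R(T)\le(1+\eta)\sum_{k\ge2}\frac{\Delta_k}{g_k}\log T+O(T^{1-s}). \tag{A.10}$$
Letting $\nu\downarrow\mu_2$ and using (A.8) proves the upper bound on the exponent.

**Step Four: lower bound.** Since $R(T)\ge\Delta_2$ for $T\ge K$, the lower limit of the exponent is nonnegative. Take any $Q$ with $\mathrm{KL}(Q\|P_1)<\infty$ and $\gamma_c(Q,\mu_2)>0$, and any $0<g<\gamma_c(Q,\mu_2)$. Choose $\epsilon>0$ so that $\nu=\mu_2-2\epsilon$ still satisfies $\gamma_c(Q,\nu)>g$. Put $n_T=\lceil(1+\eta)\log T/g\rceil$, and consider the independent events
$$\mathcal E_1=\{\gamma_c(\hat P_{1,n_T},\nu)>g\},\qquad \mathcal E_2=\{m(\hat P_{2,n})\ge\mu_2-\epsilon\text{ for all }n\}.$$
Lemma C.4 gives $\mathbb P(\mathcal E_1)\ge T^{-(1+\eta)\mathrm{KL}(Q\|P_1)/g-o(1)}$. Also $\mathbb P(\mathcal E_2)>0$, because a random walk with positive drift stays nonnegative with positive probability.

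Condition on rewards in $\mathcal E_1\cap\mathcal E_2$. By Lemma A.4(ii), with probability at least $1-CT^{-\eta}$, arm 1 has index below $\nu$ in every round up to $T$ in which it has $n_T$ observations. A further pull of arm 1 would then require a low round after time $n_T$. By Lemma A.4(iii) and (A.9), applied to arm 2, the expected number of such rounds is at most
$$\sum_{n>\inf_{t\ge n_T}f(t)}2e^{-n\epsilon^2/2}=o(1).$$
So arm 1 is pulled at most $n_T$ times, with conditional probability $1-o(1)$. Hence
$$R(T)\ge T^{\,1-(1+\eta)\mathrm{KL}(Q\|P_1)/g-o(1)} .$$
Let $\eta\to0$ and $g\uparrow\gamma_c(Q,\mu_2)$, and optimize over $Q$. ∎

### A.5 Proof of Theorem 3.2

**(a)** By (A.7), we may take $s=1$ in (A.10) for every $\nu\in(\mu_2,\mu_1)$. Let $\eta\to0$, then $g_k\uparrow\gamma_c(P_k,\nu)$, and then $\nu\uparrow\mu_1$. This gives the first inequality.

For the second, use $\log\cosh x\le x^2/2$ and $\lambda=\Delta_k/\sigma_k^2$, or $\lambda\to\infty$ if $\sigma_k=0$. The result is
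$$\gamma_c(P_k,\mu_1)\ge\frac{\Delta_k^2}{2\sigma_k^2+2c\Delta_k}.$$

**(b)** The upper bound follows from Theorem 3.1 and (A.7). For the lower bound, let $P_1$, $P_2$ and $Q$ be Bernoulli with means $p$, $p-p^2$ and $m=\xi p$, where $\xi=1-1/c_\star$. Then
$$\mathbb E_Q\log\cosh\big(\lambda(y-m)\big)\le m\lambda+\lambda^2m^2/2.$$
The choice $\lambda=p^{-1/2}$ gives $\gamma_c(Q,\mu_2)\ge p(1-2\xi-O(\sqrt p))/c$. By (A.4), $\limsup_{p\to0}\rho_c(\mu_2)\le c/c_\star$.

**(c)** Step Four of Section A.4 uses only parts (ii) and (iii) of Lemma A.4. It therefore applies with any $c'>0$ in place of $c$. Choose an interval $J=[a,a+\delta]$ with $\delta>0$, $P_1(J)>0$ and $a+3\delta\le\mu_2$. Let $Q$ be $P_1$ conditioned on $J$. Sending $\lambda\to\infty$ gives $\gamma_{c'}(Q,\mu_2)\ge\delta/c'$. Hence
$$\rho_{c'}(\mu_2)\le\frac{c'}{\delta}\log\frac1{P_1(J)},$$
which tends to zero with $c'$. ∎

## B Proofs of Main Lemmas

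### B.1 Proof of Lemma A.1

The right side increases with $r$, so we may assume $r\le u$. The case $r=0$ is trivial. Put $s=\lambda|r|$.

Suppose that $r<0$. The left side increases with $\theta$, and $\theta\le\lambda$. It therefore suffices to show that $s-\log(1+s)\le\log\cosh s$. This is equivalent to $e^{-2s}\ge(1-s)/(1+s)$, which follows from $\tanh s\le s$.

Suppose that $0<r\le u$. Then $\theta r\le s/(1+c_\star s)$, so it suffices to prove
$$A\Big(\frac{s}{1+c_\star s}\Big)\le\frac{\log\cosh s}{s}. \tag{B.1}$$

*Case $s\le10/9$.* Since $A(x)\le x/(2(1-x))$ and $c_\star>5/4$, the left side is at most $\frac s2(1+s/4)^{-1}$. The right side is at least $\frac s2(1-s^2/6)$. Finally,
$$(1+s/4)(1-s^2/6)=1+\frac{s}{24}(6-4s-s^2)\ge1 .$$

*Case $s\ge10/9$.* Put $v=1/s\le0.9$. The right side of (B.1) is at least $1-v\log2$. The left side equals $A(1/(c_\star+v))$, which is convex in $v$, so it is enough to compare the two at the endpoints. At $v=0$ both equal $1$. At $v=0.9$,
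$$A\Big(\frac1{c_\star+0.9}\Big)\le2.15\log\frac{43}{23}-1<0.35<1-0.9\log2 .\qquad∎$$

### B.2 Proof of Lemma A.2

Here and in the next proof, $Z$ is standard normal and
$$\Theta(v)=\mathbb E[e^{-vZ};Z\ge0]=e^{v^2/2}\bar\Phi(v).$$
On $[0,\infty)$ the function $\Theta$ decreases from $1/2$, while $v\Theta(v)=\int_0^\infty e^{-t}\phi(t/v)\,dt$ increases.

Scale so that $M=1$, and put $x=\chi(z^2/2)\le\sum_i|r_i|$. If $x\le12$, the probability is at least $1/2$ by symmetry. Otherwise choose $\lambda>0$ with $\Lambda'(\lambda)=x-4$, and tilt the law of the weights by $e^{\lambda S-\Lambda(\lambda)}$. Under the tilted law, $W=S-x+4$ has mean zero and variance $\sigma^2=\Lambda''(\lambda)$.

The definition of $\chi$ gives $\lambda x-\Lambda(\lambda)\le z^2/2$. Therefore
$$\mathbb P_w(S\ge x-12)\ge e^{-z^2/2}J,\qquad J=\mathbb E_\lambda\big[e^{-\lambda(W-4)};\,W\ge-8\big].$$
We show that $J>\Theta(z)$.

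*Case $\sigma^2\le32$.* Cantelli's inequality gives $\mathbb P_\lambda(W\ge-8)\ge2/3$. Let $e_+$ and $-e_-$ be the conditional means of $W$ on this event and on its complement. If the complement is null, then $e_+=0$. Otherwise the conditional expectation of $W$ given this partition has variance $e_+e_-\le\sigma^2$. Since $e_-\ge8$, we get $e_+\le4$. Jensen's inequality now gives $J\ge2/3>\Theta(z)$.

*Case $\sigma^2>32$.* The integrand of $J$ dominates $h(W)$, where $h(t)=\min(1,e^{-\lambda t})\mathbf 1\{t\ge-8\}$ has total variation $2$. The centered summands of $W$ are bounded by $2$, so Lemma C.2 gives
$$J\ge\Theta(\lambda\sigma)+\Phi(8/\sigma)-\tfrac12-\frac{2.24}\sigma>\Theta(\lambda\sigma).$$
The last step uses $\Phi(t)-1/2\ge0.29t$ on $[0,\sqrt2]$. Since $\Lambda''$ decreases on $[0,\infty)$,
$$\frac{\lambda^2\sigma^2}2\le\int_0^\lambda t\Lambda''(t)\,dt=\lambda\Lambda'(\lambda)-\Lambda(\lambda)\le\frac{z^2}2 .$$
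Thus $\Theta(\lambda\sigma)\ge\Theta(z)$. ∎

### B.3 Proof of Lemma A.3

Scale so that $M=1$, and put $X=\sum_ia_iE_i$. If no $a_i$ is positive, then some $a_i$ is negative because $F(\theta_0)>0$, and the probability is zero. Otherwise $F(\theta)-10\theta$ attains its maximum $I\ge z^2/2$ at an interior point $\theta$ of $(0,1/\max_i a_i)$.

Tilt by $e^{\theta X+F(\theta)}$. Under the tilted law, $X$ is distributed as $\sum_ib_iE_i$ with $b_i=a_i/(1-\theta a_i)$. Its mean is $-F'(\theta)=-10$. Put
$$W=X+10,\qquad \sigma^2=\sum_ib_i^2,\qquad v=\theta\sigma,\qquad h(t)=e^{-\theta(t-10)}\mathbf 1\{t\ge10\}.$$
Then $\mathbb P(X\ge0)=e^{-I-10\theta}\,\mathbb E_\theta h(W)$. Since $1+\theta b_i\ge1/(1+\theta)$,
$$I=F(\theta)-\theta F'(\theta)=\sum_i\int_0^{\theta b_i}\frac{t}{1+t}\,dt\le\frac{(1+\theta)v^2}2 .$$
So $z\le v\sqrt{1+\theta}$. The two monotonicity properties of $\Theta$ then give $\Theta(z)\ge\Theta(v)/\sqrt{1+\theta}\ge e^{-\theta/2}\Theta(v)$. It remains to prove
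$$\mathbb E_\theta h(W)\le e^{9.5\,\theta}\,\Theta(v). \tag{B.2}$$
Put $\omega=9.5/\sigma$, so that $9.5\,\theta=\omega v$.

*Case $\theta\ge0.15$.* The density of $W$ is log-concave, so Lemma C.3 gives $\mathbb E_\theta h(W)\le\min(1,1/v)$. This is at most $4\Theta(v)$, because $\Theta(1)>1/4$. Since $e^{9.5\theta}>4$, (B.2) follows.

*Case $\omega\ge1$.* Cantelli's inequality gives $\mathbb E_\theta h(W)\le1/2$. Jensen's inequality gives $\Theta(v)\ge\frac12e^{-v\mathbb E|Z|}\ge\frac12e^{-\omega v}$, and (B.2) follows.

*Case $\theta<0.15$ and $\omega<1$.* Now $|b_i|\le1/0.85$, and $\mathbb E|E_i-1|^3=12/e-2<2.415$. Lemma C.2 gives $\mathbb E_\theta h(W)\le\mathbb Eh(\sigma Z)+3.2/\sigma$. Moreover,
$$\mathbb Eh(\sigma Z)\le\int_0^\infty e^{-vt}\phi(t+\omega)\,dt\le e^{\omega v}\Theta(v)-\big(\Phi(\omega)-\tfrac12\big).$$
Finally, $\Phi(\omega)-1/2\ge0.34\,\omega=3.23/\sigma$, which proves (B.2). ∎

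### B.4 Proof of Lemma A.4

Use the notation of Lemma A.2 with $r_i=y_i-\bar y_n$ and $M=1$. Let
$$p_t=\mathbb P_w\big(S+f(t)\ge n(\nu-\bar y_n)\big).$$
For $B=\infty$, we have $U(t)\ge\nu$ exactly when $p_t>\alpha_t$, since $S$ takes finitely many values. For finite $B$, the probability that $U(t)\ge\nu$ is at most $Bp_t$. It is at least $p_t$ once $\alpha_t<1/B$.

**(i)** The definition of $\Gamma$ gives $n(\nu-\bar y_n)\le\chi(\Gamma)+c\Gamma$. If $C$ is large and $t\ge Ce^{(1+\eta)\Gamma}$, then $f(t)\ge c\log t/(1+\eta)\ge c\Gamma+12$. Lemma A.2 yields
$$p_t\ge\bar\Phi(\sqrt{2\Gamma})\ge a_\eta e^{-(1+\eta/2)\Gamma}$$
for some $a_\eta>0$. For large $t$ we also have $\alpha_t\le t^{-(1+\eta/2)/(1+\eta)}$. Enlarging $C$ therefore ensures $p_t>\alpha_t$, and (i) follows for every $B$.

**(ii)** For large $T$, all $t\le T$ satisfy $f(t)\le c(1+\eta/2)\log T$ and $\alpha_t\ge T^{-1-\eta}$. Take $\Gamma'$ strictly between $(1+\eta/2)\log T$ and $\Gamma$. Some $\lambda>0$ satisfies
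$$\lambda n(\nu-\bar y_n)-\Lambda(\lambda)\ge(1+c\lambda)\Gamma'.$$
Chernoff's bound gives $p_t\le e^{-(1+c\lambda)\Gamma'+\lambda f(t)}\le e^{-\Gamma'}$. Hence $p_t\le e^{-\Gamma}\le\alpha_t$, which proves (ii).

**(iii)** For $B=\infty$ we have $U(t)\ge\bar y_n$. For finite $B$ and large $t$, the probability is at most $\mathbb P_w(S<-n\epsilon)$. Symmetry and Hoeffding's inequality give the two bounds. The last assertion holds because $|\tilde q|\le1$. ∎

## C Supporting Lemmas

**Lemma C.1 (Vlassis and Thomas, 2026; conjectured by Gaffke, 2005).** *Let $E_0,\dots,E_n$ be independent standard exponentials, and define*
$$G(z)=\mathbb P\Big(\sum_{i=1}^nz_iE_i\le\sum_{i=0}^nE_i\Big).$$
*If $Z_1,\dots,Z_n$ are independent and nonnegative with means at most one, then $\mathbb P(G(Z)\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$.*

**Lemma C.2 (Berry–Esseen; Shevtsova, 2010).** *Let $W=\sum_i\zeta_i$ be a sum of independent centered variables, with variance $\sigma^2>0$. The distribution functions of $W$ and $\sigma Z$ differ by at most $\delta=0.56\sum_i\mathbb E|\zeta_i|^3/\sigma^3$. By integration by parts, $|\mathbb Eh(W)-\mathbb Eh(\sigma Z)|\le V\delta$ for every function $h$ of total variation $V$.*

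**Lemma C.3 (Lovász and Vempala, 2007, Lemma 5.5).** *A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$.*

**Lemma C.4 (Sanov and Varadhan; Dembo and Zeitouni, 1998, Sections 6.2 and 4.3).** *Let $\hat P_n$ be the empirical law of $n$ independent draws from a law $P$ on $[0,1]$. In the weak topology, let $\mathcal O$ be open, let $\mathcal B$ be closed, and let $H$ be bounded and continuous. Then*
$$\liminf_n\frac1n\log\mathbb P(\hat P_n\in\mathcal O)\ge-\inf_{Q\in\mathcal O}\mathrm{KL}(Q\|P),$$
$$\limsup_n\frac1n\log\mathbb E\big[e^{nH(\hat P_n)};\ \hat P_n\in\mathcal B\big]\le\sup_{Q\in\mathcal B}\big\{H(Q)-\mathrm{KL}(Q\|P)\big\}.$$
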